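# Embedding Hausdorff Metrics into $l_\infty$ via Random Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Farach-Colton and Indyk embedded the Hausdorff metric on sets of at most $s$ points into low-dimensional $l_\infty$, when the points come from a bounded cube in $l_p^d$ or from a finite metric space. Their embeddings work at a single scale: no distance grows, and distances of at least $1$ remain at least $c$, where $c<1$. The two cases were treated by different techniques.

We derive both from one elementary lemma, in which each coordinate is the distance to a union of independent random sets of small diameter. For the cube the sets are balls, and the geometry reduces to a ratio of two volumes. This proves their main theorem for every $p$ and every $0<c<1$. For an $n$-point metric and $0<\epsilon\le1$, the lemma gives $c=\epsilon/5$ in dimension $O(s^2n^\epsilon\log n)$. Both constructions are randomized, and neither proof relies on a cited result.

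## 1 Introduction

The *nearest neighbor problem for Hausdorff metrics* asks us to preprocess a collection of point sets so that, given a query set, we can quickly find a stored set that is close to it in Hausdorff distance. Farach-Colton and Indyk [3] gave the first algorithm for the approximate version. They mapped the sets into $l_\infty^E$ and applied the data structure of Indyk [4]. Their main theorem [3, Theorems 3 and 4] says that, for sets of at most $s$ points in $[0,I]^d$ under the $l_p$ norm, there is a contraction that keeps distances of at least $1$ at least $c$, with

$$E=O\left(ds^2\left\lceil\frac{1+c}{1-c}\right\rceil^{2d}\left(\log I+\log\frac1{1-c}+\frac{\log d}{p}\right)\right).\tag{1}$$

The proof in [3] lays down a grid, counts the grid points near a set, and selects grid points according to a superimposed code. The existence of the code is cited, and so is the count when $p<\infty$. For general metrics, [3] uses a second argument, which finds a radius of slow ball growth for each point and samples non-uniformly at every candidate radius. Later, Backurs and Sidiropoulos [1] embedded the Euclidean case at all scales, with dimension and distortion $s^{O(s+d)}$. That result does not imply (1).

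The simplest earlier route to (1) that we know of is the sketch in [3, Remark 2], which replaces the code by independently sampled grid cells. It still rests on counting the cells near a set.

**Our results.** We sample small sets instead of grid cells. Suppose that a random set of diameter at most $1-c$ is at most $M$ times as likely to come near a location as to cover it. We show that about $s^2M$ coordinates then suffice, up to a logarithmic factor (Lemma 1). Two choices of the random set give the following.

- For $[0,I]^d$ under any $l_p$ norm, a uniformly placed ball gives (1), with the exponential factor reduced to $\left(\frac{2+c}{1-c}\right)^d$ (Theorem 1). There is no code and no count of grid points in a ball, and all $p$ are handled together.
- For an $n$-point metric and $0<\epsilon\le 1$, a random level set gives $c=\epsilon/5$ in dimension $O(s^2n^\epsilon\log n)$ (Theorem 2). There is no search over radii. The separation obtained in [3] is exponentially small in $1/\epsilon$.

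The ingredients have earlier sources. The use of reference sets that approach one point while avoiding another set, and the union bound over configurations, come from [3]. Remark 1 there also announces, without proof, that randomness halves the exponent $2d$ when $p=\infty$. Random balls analyzed by a volume ratio are familiar from the partitions of Charikar et al. [2]. Our level sets combine the normalized exponential weights of McSherry and Talwar [7] with the random label and threshold of Kleinberg and Tardos [5]. The trade-off in Theorem 2 is known for $s=1$ from Matoušek [6], and the same trade-off appears in the padded partitions of Mendel and Naor [8]. Our contribution is the short common proof.

**Outline.** Section 2 fixes notation. Section 3 contains the lemma and the entire proof of the main theorem. Section 4 treats general metrics, Section 5 recalls the application to searching, and Section 6 covers arbitrary norms.

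## 2 Preliminaries

**Metric spaces.** In a metric space $(Y,\rho)$, let $B(x,r)$ be the closed ball of radius $r$ about $x$. For sets $A,S$, put $\rho(A,S)=\inf\{\rho(x,y):x\in A,\ y\in S\}$, with $\inf\emptyset=\infty$. The empty set has diameter $0$. We write $[0,I]^d_p$ for the cube with the $l_p$ metric, and read $1/p$ as $0$ when $p=\infty$.

A *$c$-embedding* is a $1$-Lipschitz map under which any two points at distance at least $1$ have images at distance at least $c$.

**Hausdorff metric.** For $X\subseteq Y$ and an integer $s\ge1$, the space $H^s(X)$ consists of the nonempty subsets of $X$ with at most $s$ points, with the distance

$$\rho_H(A,A')=\max\Big\{\max_{x\in A}\rho(x,A'),\ \max_{x\in A'}\rho(x,A)\Big\}.$$

For every nonempty *reference set* $S\subseteq Y$, the function $A\mapsto\rho(A,S)$ is $1$-Lipschitz on $H^s(X)$. Indeed, each point of either of $A,A'$ is within $\rho_H(A,A')$ of a point of the other.

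## 3 Hausdorff metrics over normed spaces

We start with the lemma on which both embeddings rest.

**Lemma 1** *Let $0<c<1$, and let $X\subseteq Y$ be covered by $n\ge2$ nonempty subsets of $Y$, called pieces. Let $U$ be a random subset of $Y$ whose diameter is always at most $1-c$. Suppose that, for some $\alpha,\beta>0$, every piece $C$ satisfies*

$$\Pr[C\subseteq U]\ge\alpha\qquad\text{and}\qquad\Pr[\rho(C,U)<c]\le\beta .$$

*Then $H^s(X)$ has a $c$-embedding into $l_\infty^E$ with $E=\lceil4(s+1)^2(\beta/\alpha)\ln n\rceil$.*

**Proof:** A *batch* consists of $m=\lceil 1/(2(s+1)\beta)\rceil$ independent copies of $U$. It *isolates* a tuple of pieces $(C_0,\dots,C_s)$ if one copy contains $C_0$ and every other copy is at distance at least $c$ from all of $C_0,\dots,C_s$. At most one copy can play the first role, so a given tuple is isolated with probability at least

$$m\alpha\,\bigl(1-(m-1)(s+1)\beta\bigr)\ \ge\ \frac{m\alpha}{2}\ \ge\ \frac{\alpha}{4(s+1)\beta}=:q .$$

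Since $n^{s+1}(1-q)^E<n^{s+1}e^{-qE}\le1$, there are $E$ batches such that every tuple is isolated by one of them. Let $S_i$ be the union of the $i$th batch, and define

$$f(A)=\bigl(\rho(A,S_1),\dots,\rho(A,S_E)\bigr),$$

using the coordinate $0$ when $S_i$ is empty. This map is $1$-Lipschitz.

Suppose $\rho_H(A,A')\ge1$, say $\rho(x,A')\ge1$ with $x\in A$. Take a piece $C_0$ containing $x$, pieces $C_1,\dots,C_s$ covering $A'$, and a batch $i$ that isolates this tuple. One copy in the batch contains $x$, so $\rho(A,S_i)=0$. That copy has diameter at most $1-c$, so it is at distance at least $c$ from $A'$. The other copies are also at distance at least $c$ from $A'$, by isolation. Hence $\rho(A',S_i)\ge c$. ■

### 3.1 Upper bound for all $p$

**Theorem 1** *For all integers $d,s\ge1$ and all $1\le p\le\infty$, $I>1$ and $0<c<1$, the space $H^s([0,I]^d_p)$ has a $c$-embedding into $l_\infty^E$ with*

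$$E=\left\lceil 4d(s+1)^2\left(\frac{2+c}{1-c}\right)^{d}\ln k\right\rceil,\qquad k=\left\lceil\frac{3Id^{1/p}}{1-c}\right\rceil .$$

**Proof:** Let $Y=l_p^d$ and $\delta=(1-c)/6$. Divide $[0,I]^d$ into $k^d$ equal subcubes. The balls of radius $\delta$ about their centers cover the cube, and we take them as the pieces.

Let $U=B(z,3\delta)$, with $z$ uniform in $[-1,I+1]^d$. Its diameter is $1-c$. A piece $B(x,\delta)$ lies in $U$ if $z\in B(x,2\delta)$, and it is within distance $c$ of $U$ only if $z\in B(x,4\delta+c)$. The first of these balls lies inside $[-1,I+1]^d$. Comparing their volumes, we may apply Lemma 1 with

$$\frac\beta\alpha=\left(\frac{4\delta+c}{2\delta}\right)^d=\left(\frac{2+c}{1-c}\right)^d. \qquad ■$$

To recover (1), put $K=\lceil\frac{1+c}{1-c}\rceil$. Then $K\ge2$, so $\frac{2+c}{1-c}\le2K\le K^2$. Also,

$$\ln k\le\ln4+\ln I+\ln\frac1{1-c}+\frac{\ln d}p .$$

Thus (1) holds over its whole range of parameters. As usual, its logarithmic factor is understood to be at least a positive constant.

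**Remark 1** *Volumes avoid a real difficulty with grids. Let $a=\frac{1-c}2$ and $b=\frac{1+c}2$. The argument in [3, §3.2] uses a grid of side $2a/d^{1/p}$ and allows $\lceil b/a\rceil^d$ grid points per ball of radius $b$. For $p=1$, the average number of grid points in such a ball is $(b/a)^d\,d^d/d!$, so that count needs a further exponential factor. The ratio of the volumes of two balls is the same in every norm.*

## 4 Hausdorff metrics over general spaces

In an arbitrary metric, a ball with a random center may cover some points much more often than others. We correct this by giving every point the same total weight to distribute among the centers.

**Theorem 2** *For every metric space $X$ with $n\ge2$ points, every $s\ge1$ and every $0<c<1$, the space $H^s(X)$ has a $c$-embedding into $l_\infty^E$ with*

$$E=\left\lceil8(s+1)^2(2n)^{4c/(1-c)}\ln n\right\rceil .$$

*In particular, for $0<\epsilon\le1$ it has an $(\epsilon/5)$-embedding with $E\le\lceil16(s+1)^2n^\epsilon\ln n\rceil$.*

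**Proof:** Take $Y=X$, with the single points as pieces. Let $a=(1-c)/2$ and $L=(2n)^{2c/a}$, and define

$$w(x,z)=\frac{(2n)^{-\rho(x,z)/a}}{\sum_{y\in X}(2n)^{-\rho(x,y)/a}} .$$

For each $x$, the average of $w(x,z)$ over $z\in X$ is $1/n$. Choose $z\in X$ and $t\in[\frac1{2n},1+\frac1{2n}]$ uniformly and independently, and set

$$U=\{x\in X: w(x,z)\ge t\}.$$

We check the three hypotheses of Lemma 1.

- The denominator of $w$ is at least $1$. So $x\in U$ implies $(2n)^{-\rho(x,z)/a}\ge\frac1{2n}$, that is, $\rho(x,z)\le a$. Hence $U$ has diameter at most $1-c$.
- Given $z$, the probability that $x\in U$ is at least $w(x,z)-\frac1{2n}$. Averaging gives $\Pr[x\in U]\ge\frac1{2n}$.
- Moving $x$ by less than $c$ changes the numerator and the denominator of $w(x,z)$ by a factor of at most $(2n)^{c/a}$ each. So $\rho(x,U)<c$ implies $t\le Lw(x,z)$, which has probability at most $L/n$.

The lemma applies with $\beta/\alpha=2L$, which is the first claim. For the second, $c=\epsilon/5$ gives $4c/(1-c)\le\epsilon$, so $L\le2n^\epsilon$. ■

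For comparison, [3, Theorem 6] uses $O(s^2n^\epsilon\log n/\epsilon)$ coordinates and a parameter $0<\gamma<1$, called $\alpha$ there. At threshold $1$, the separation it guarantees is

$$(1-\gamma)(1+2/\gamma)^{-1/\epsilon-1}\ \le\ \tfrac18\,3^{-1/\epsilon}\ <\ \epsilon/5 .$$

Theorem 2 therefore implies this guarantee for $\epsilon\le1$. For $\epsilon>1$, the $n$ singleton reference sets already give an isometry.

**Remark 2** *The wording of [3, Theorem 6] can also be read as promising separation $(1-\gamma)r'$ at one threshold $r'$ common to all metrics. We do not prove that version. In the proof in [3], $r'$ depends on the pair of sets, and the uniform version is false for fixed $\gamma<1/2$ and $\epsilon<1$. After rescaling, it would $(1-\gamma)$-embed each of the $2^{\binom n2}$ metrics with nonzero distances in $\{\frac12,1\}$ into $[0,1]^E$. The images, rounded to a precision depending only on $\gamma$, determine the metric. This forces $E=\Omega_\gamma(n)$.*

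## 5 Nearest neighbor searching

The reduction in [3, §5] applies to these embeddings unchanged. Suppose we have a data structure for $l_\infty^E$ that returns a stored point within $\kappa r$ of the query whenever there is one within $r$. Let $f$ be a $c$-embedding, take any $r<c/\kappa$, and store the images of the database sets.

If some stored set is within Hausdorff distance $r$ of a query $Q\in H^s(X)$, then its image is within $r$ of $f(Q)$. The structure therefore returns a set $A$ with $\|f(A)-f(Q)\|_\infty\le\kappa r<c$, and so $\rho_H(A,Q)<1$. This gives any approximation factor greater than $\kappa/c$. A query costs one evaluation of $f$ and one query in $l_\infty^E$, for which one may use [4].

## 6 Extensions

The choice of norm entered Theorem 1 only through the number of pieces. Take any norm on $\mathbb R^d$, let $a=(1-c)/2$ and $\delta=a/(2d+1)$, and suppose $X$ is covered by $n\ge2$ balls of radius $\delta$. Let $U$ be a ball of radius $a$ whose center is uniform in a sufficiently large box. The same volume comparison gives

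$$\frac\beta\alpha=\left(\frac{a+c+\delta}{a-\delta}\right)^d\le\left(\frac{a+c}{a}\right)^d\left(\frac{a+\delta}{a-\delta}\right)^d\le e\left(\frac{1+c}{1-c}\right)^d .$$

So $H^s(X)$ has a $c$-embedding of dimension $O\bigl(s^2(\frac{1+c}{1-c})^d\log n\bigr)$.

For $X=[0,I]^d_p$ we can take $\log n=O\bigl(d\log\frac{2dI}{1-c}\bigr)$. This gives the exponent announced in [3, Remark 1] for every $p$, at the price of an additive $\log d$ in the logarithmic factor of (1). The base is also no longer rounded up to an integer. In particular, at $c=1/(2d+1)$ the exponential factor is bounded, and $O(s^2d\log(2dI))$ coordinates suffice.
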